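# Optimal Stability for Sparse Bounded Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bounded Component Analysis separates $p$ sources by maximizing a volume ratio. Its known guarantees require the source samples to meet exact geometric conditions. This article assumes only that the symmetric convex hull of the samples lies in the $\ell_1$-norm ball and contains, up to a factor $1+\varepsilon$, the part of that ball with Euclidean norm at most $\sqrt{(1+\tau^2)/p}$. For $\varepsilon$ below an absolute multiple of $\min\{1,\tau^2\}$, we determine the worst-case mean error of the $k$ least well separated sources, for every $k$ and up to absolute constants. For the original objective it is $\min\{1,\varepsilon(p/k+\sqrt{p/k}/\tau)\}$. A new two-sided volume ratio, which takes $\tau$ as an input, lowers it to $\min\{1,\varepsilon(1+\sqrt{p/k}/\tau)\}$, and no method does better. The known exact separation theorems under vertex inclusion and sufficient scattering follow by taking $\varepsilon=0$. The results concern global maximizers, and no efficient algorithm is claimed.**

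***Index Terms*—Bounded Component Analysis, Sparse Source Separation, Polytopic Matrix Factorization, Stability, Minimax Error**

## I. Introduction

Bounded Component Analysis (BCA) uses the shape of the source domain to separate signals that may be dependent [2], [3]. Babatas and Erdogan [1] developed its sparse version (SBCA), in which the domain is the $\ell_1$-norm ball. Their main theorem states that if the samples lie in this ball and include its vertices, then every global maximizer of a volume ratio is a perfect separator.

Tatli and Erdogan [4] weakened vertex inclusion to *sufficient scattering*: the convex hull of the samples must contain the Euclidean ball inscribed in the domain, with a restriction on the points of tangency. Hu and Huang [5] obtained a related result for dictionary learning. The conditions in [1] and [4] both require samples exactly on the boundary of the domain and none outside it. An arbitrarily small perturbation can therefore make both theorems inapplicable.

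The closest stability result that we know concerns a different domain, the simplex. Barbarino, Gillis and Saha [7] proved that minimum-volume nonnegative matrix factorization is robust under an expanded scattering condition, equivalent to the purity level of Lin *et al.* [6]. Their general error bound is proportional to the square root of the noise level and grows polynomially with the dimension. It becomes linear when almost pure samples are present.

This article extends the theorem of [1], and the $\ell_1$ case of [4], to approximately scattered sources. The model has a scattering margin $\tau$ and a defect $\varepsilon$. Under the restriction $\varepsilon\le c\min\{1,\tau^2\}$, where $c$ is an absolute constant, the contributions are as follows.

- The average error of every SBCA maximizer is $O(\varepsilon/\min\{1,\tau\})$, whatever the number of sources or samples. Theorem 1 also bounds the error of the $k$ worst sources for every $k$.
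- A two-sided volume ratio, which requires $\tau$, improves the bound for the worst source from $O(\varepsilon p+\varepsilon\sqrt p/\tau)$ to $O(\varepsilon\sqrt p/\tau)$ (Theorem 2). For the largest margin, which corresponds to the setting of [1], every source then has error $O(\varepsilon)$.
- For every $k$, the first bound is sharp for the original objective and the second is optimal among all methods (Theorem 3).

Theorem 3 also shows that the restriction on $\varepsilon$ is necessary, up to the value of $c$.

Section II gives the setup. Section III introduces the objectives and proves the theorems. Section IV treats bounded additive noise and complex signals, and Section V concludes. Table I lists the notation. The letters $c,c',C,C_0,C_1,\dots$ denote positive absolute constants, and $C$ may change from line to line.

| Notation | Explanation |
|---|---|
| $\mathcal B$ | unit $\ell_1$-norm ball of $\mathbb R^p$ |
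| $\mathbf{Co}\,A$ | convex hull of $A$ |
| $\langle x\rangle$ | $\frac1p\sum_jx_j$; operations inside the brackets are entrywise |
| $x_+,\ x_-$ | positive and negative parts |
| $e_j,\ g_j$ | $j$-th columns of $I$ and of $G$ |
| $d(h)$ | Euclidean distance from $h$ to $\{\pm e_1,\dots,\pm e_p\}$ |
| $\sigma,\ \mathbb E$ | uniform random vector in $\{-1,1\}^p$, and expectation over it |
| $\tau_1$ | $\min\{1,\tau\}$ |

TABLE I: Notation.

## II. Approximate Sparse BCA Setup

The data model is deterministic.

- There are $p\ge2$ sources, with samples $\mathcal S=\{s(1),\dots,s(L)\}\subset\mathbb R^p$. We write $K=\mathbf{Co}(\mathcal S\cup-\mathcal S)$.
- The mixtures are $y(n)=Hs(n)$, where $H\in\mathbb R^{q\times p}$ has full column rank and pseudoinverse $H^\dagger$.
- A separator $W\in\mathbb R^{p\times q}$ gives the outputs $z(n)=Wy(n)=Gs(n)$, where $G=WH$. The set of outputs is $\mathcal Z$.
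- The sample covariance $\hat R(\mathcal S)$ is nonsingular. Under the assumption below, this can always be arranged by appending the negatives of the mixtures.

For $0<\tau\le\sqrt{p-1}$, define
$$\mathcal C_\tau=\{x:\ \|x\|_1\le1,\ \ p\|x\|_2^2\le1+\tau^2\}.$$
This is the signed analogue of the reference sets in [6], [7]. It grows from the inscribed Euclidean ball of $\mathcal B$, as $\tau\to0$, to $\mathcal B$ itself at $\tau=\sqrt{p-1}$.

**Assumption A$(\tau,\varepsilon)$:** $\quad(1+\varepsilon)^{-1}\mathcal C_\tau\subseteq K\subseteq\mathcal B$.

For $\varepsilon>0$, no sample has to lie on the boundary of $\mathcal B$ or have a zero entry. The earlier conditions are covered by $\varepsilon=0$:

- Vertex inclusion [1] implies A$(\sqrt{p-1},0)$.
- Sufficient scattering [4] implies A$(\tau,0)$ for some $\tau>0$. It requires that $\mathcal S\subset\mathcal B$, and that the polar of $\mathbf{Co}\,\mathcal S$ lie in the Euclidean ball of radius $\sqrt p$ and meet its boundary only at sign vectors. The polar has finitely many vertices. For small $\tau$, each vertex $v$ is therefore a sign vector or satisfies $\|v\|_2^2\le p/(1+\tau^2)$. In both cases $v^Tx\le1$ on $\mathcal C_\tau$, so $\mathcal C_\tau\subseteq\mathbf{Co}\,\mathcal S$.

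Given a scale $\alpha>0$ and a signed permutation matrix $P$, the error of source $j$ is
$$\delta_j=\|(\alpha G-P)e_j\|_2 .$$
Let $\mathrm{err}_k(G)$ be the infimum, over $\alpha$ and $P$, of the mean of the $k$ largest $\delta_j$. Thus $\mathrm{err}_1$ is the worst-source error and $\mathrm{err}_p$ is the average error. Letting $\alpha\to0$ shows that $\mathrm{err}_k\le1$.

## III. Stable Sparse BCA Framework

Section III-A defines the two objectives and Section III-B prepares the tools. Sections III-C and III-D prove the upper bounds, and Section III-E proves the matching lower bounds.

### A. Geometric Objectives

For $G\ne0$, let $M(G)=\max_n\|z(n)\|_1$ be the radius of the bounding $\ell_1$-norm ball of the outputs. The objective of [1] is
$$J(W)=\frac{\sqrt{\det\hat R(\mathcal Z)}}{M(G)^p}=\frac{|\det G|\sqrt{\det\hat R(\mathcal S)}}{M(G)^p}.\tag{1}$$

The second objective replaces the covariance ellipsoid by the largest multiple of $\mathcal C_\tau$ inside the symmetric hull of the outputs:
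$$J_\tau(W)=\frac{\rho(G)^p}{M(G)^p},\qquad \rho(G)=\max\{\rho\ge0:\ \rho\,\mathcal C_\tau\subseteq\mathbf{Co}(\mathcal Z\cup-\mathcal Z)\}.\tag{2}$$
It depends only on $\tau$ and the outputs. Its maximum is attained, since $\rho$ is upper semicontinuous on the compact set $\{M(G)=1\}$. A body inscribed in the data hull was used earlier for the simplex in [13].

Both objectives are analyzed through the norm
$$\|G\|_{(\tau)}=\max_{x\in\mathcal C_\tau}\|Gx\|_1 .$$
Assumption A$(\tau,\varepsilon)$ gives
$$\|G\|_{(\tau)}\le(1+\varepsilon)M(G).\tag{3}$$

### B. Auxiliary Inequalities

We use Szarek's inequality [10] and the elementary fourth moment bound. For every $h\in\mathbb R^p$,
$$\mathbb E|h^T\sigma|\ge\|h\|_2/\sqrt2,\qquad \mathbb E(h^T\sigma)^4\le3\|h\|_2^4.\tag{4}$$
We also use the norm
$$N(x)=\max\{\langle vx\rangle:\ \|v\|_\infty\le1,\ \langle v^2\rangle\le\tau^2\},$$
which depends only on the magnitudes $|x_j|$ and is nondecreasing in each of them.

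**Lemma 1:** Suppose $\|G\|_{(\tau)}\le1$. For a sign vector $\sigma$, put $Y_j=|g_j^T\sigma|$, $\mu=\langle Y\rangle$ and $Q=\langle Y^2\rangle$. Then

(i) $Q\le\max\{\mu,(1+\tau^2)^{-1}\}\le1$,

(ii) $N(Y-1)\le3(1-\mu)$,

(iii) $\langle(Y-1)_+^2\rangle^{1/2}\le(1-\mu)/\tau$.

*Proof:* Let $w\ge0$ satisfy $\langle w\rangle\le1$ and $\langle w^2\rangle\le1+\tau^2$. The vector with entries $x_j=\mathrm{sign}(g_j^T\sigma)w_j/p$ lies in $\mathcal C_\tau$, so
$$\langle wY\rangle=\sigma^TGx\le1.$$
Each claim follows from a choice of $w$.

- The choice $w=1$ gives $\mu\le1$. If $Y\neq0$, take $w=Y/\max\{\mu,\sqrt{Q/(1+\tau^2)}\}$. Then $Q\le\max\{\mu,\sqrt{Q/(1+\tau^2)}\}$, which proves (i).
- For $v$ as in the definition of $N$, take $w=1+(v-\langle v\rangle)/2$. Then $\langle vY\rangle-\langle v\rangle\mu\le2(1-\mu)$. Hence $\langle v(Y-1)\rangle\le3(1-\mu)$, which proves (ii).
- For $v\ge0$ with $\langle v^2\rangle\le\tau^2$, take $w=(1+v)/(1+\langle v\rangle)$. Then $\langle v(Y-1)\rangle\le1-\mu$. Maximizing over $v$ proves (iii). ∎

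In this setting, Hadamard's inequality and the arithmetic-geometric mean inequality give
$$|\det G|^{2/p}\le\|G\|_F^2/p=\mathbb EQ\le1.\tag{5}$$
By homogeneity, $|\det G|^{1/p}\le\|G\|_{(\tau)}$ for every $G$.

The next lemma is a first-moment variant of the Friedgut–Kalai–Naor theorem [8]. Splitting a sum into two independent parts is a known device in that setting; see [9].

**Lemma 2:** For $h\in\mathbb R^p$, put $T=|h^T\sigma|-1$, $d=d(h)$ and $u=u(h)=\mathbb ET_+$.

(a) If an event $A$ has $\Pr(A^c)\le1/500$, then $d\le15\,\mathbb E[1_A|T|]$.

(b) $d+d^2\le210(1-\|h\|_2^2)+C_0(u+u^2)$.

*Proof:* Order the entries so that $|h_1|\ge|h_2|\ge\cdots$, and put $b=(\sum_{i\ge2}h_i^2)^{1/2}$. Then $d^2=(|h_1|-1)^2+b^2$.

(a) Let $a=\mathbb E[1_A|T|]$. We first show $b\le10a$, and may assume $b>0$. Let $X_1$ and $X_2$ be the sums of $h_i\sigma_i$ over odd and even $i$. Both have variance at least $b^2/2$.

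Put $U_l=|X_l|/(\mathbb EX_l^2)^{1/2}$ and $V=\min\{U_1,U_2\}$. By (4) and independence, $\mathbb EU_l\ge1/\sqrt2$ and $\mathbb E(U_1-U_2)^2\le1$. Therefore
$$\mathbb EV=\tfrac12\mathbb E\big(U_1+U_2-|U_1-U_2|\big)\ge\tfrac{\sqrt2-1}2,\qquad\mathbb EV^2\le1 .$$
Let $\sigma'$ be $\sigma$ with its even entries negated. Then
$$|T(\sigma)|+|T(\sigma')|\ge\big||X_1+X_2|-|X_1-X_2|\big|=2\min\{|X_1|,|X_2|\}\ge\sqrt2\,bV .$$
Both $\sigma$ and $\sigma'$ lie in $A$, except with probability at most $1/250$. Integrating over this event and applying Cauchy–Schwarz on its complement gives
$$2a\ge\sqrt2\,b\Big(\tfrac{\sqrt2-1}2-\tfrac1{\sqrt{250}}\Big)\ge\tfrac b5 .$$
Next, $|T|\ge\big||h_1|-1\big|-|\sum_{i\ge2}h_i\sigma_i|$, so $0.998\,\big||h_1|-1\big|\le a+b\le11a$. The two bounds give $d\le15a$.

(b) Since $T\ge-1$, we have $\|h\|_2^2-1=\mathbb E[T(T+2)]\le2u+\mathbb ET_+^2-\mathbb ET_-$. Hence
$$\mathbb E|T|\le1-\|h\|_2^2+3u+\mathbb ET_+^2 .\tag{6}$$
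If $e$ is a signed basis vector nearest to $h$, then $|T|\le|(h-e)^T\sigma|$. Thus
$$\mathbb ET^2\le d^2,\qquad\mathbb ET^4\le3d^4.\tag{7}$$
The inequalities of Hölder and Young now give
$$\mathbb ET_+^2\le u^{2/3}(3d^4)^{1/3}\le d^2/180+Cu^2.$$
By (4), $d\le1+\|h\|_2\le3+2u$. So $d^2\le3d+2ud$, which implies $d^2\le6d+4u^2$. Substituting into (6) and using (a) with the sure event,
$$d\le15(1-\|h\|_2^2)+d/2+C(u+u^2).$$
The claim follows because $d+d^2\le7d+4u^2$. ∎

**Lemma 3:** Suppose $\|G\|_{(\tau)}\le1$ and $|\det G|^{2/p}\ge1-\Delta$, where $0\le\Delta\le\tau_1^2/1000$. Then

(a) for some signed permutation matrix $P$, the errors $\delta_j=\|(G-P)e_j\|_2$ satisfy $N(\delta)\le250\Delta$,

(b) $\big(\sum_ju(g_j)^2\big)^{1/2}\le200\Delta\sqrt p/\tau$.

*Proof:* By (5), the nonnegative variable $1-Q$ has mean at most $\Delta$. For $A=\{Q>(1+\tau^2)^{-1}\}$, Markov's inequality gives $\Pr(A^c)\le\Delta(1+\tau^{-2})\le1/500$. On $A$, Lemma 1(i) gives $1-\mu\le1-Q$.

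Let $d$ be the vector with entries $d_j=d(g_j)$. Lemma 2(a), the convexity of $N$ and Lemma 1(ii) yield
$$N(d)\le15\,\mathbb E[1_AN(Y-1)]\le45\Delta.\tag{8}$$

(a) A column with $d_j\le1/2$ lies within $30^\circ$ of a coordinate axis. For each axis, assign to the first such column, if there is one, its nearest signed basis vector. Call the later such columns *repeated*, and let $n$ be their total number.

A repeated column is within $60^\circ$ of the line through an earlier column. Gram–Schmidt orthogonalization and (5) therefore give
$$(1-\Delta)^p\le(\det G)^2\le(3/4)^n\prod_j\|g_j\|_2^2\le(3/4)^n .$$
Hence $n\le4p\Delta$. Complete the assignment to a signed permutation $P$ arbitrarily. We always have $\delta_j\le d_j+2$, and $\delta_j\le5d_j$ unless column $j$ is repeated. Thus $N(\delta)\le5N(d)+2n/p\le233\Delta$.

(b) Put $x_j=\min\{d_j,1\}$. If $\langle x^2\rangle>\tau^2$, testing (8) with $v=\tau x/\langle x^2\rangle^{1/2}$ would give $\tau^2\le45\Delta$, which is false. So $v=x$ is admissible, and $\langle x^2\rangle\le45\Delta$.

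The column norms have mean square at most $1$ and mean at least $|\det G|^{1/p}\ge1-\Delta$. Hence $\frac1p\sum_j(\|g_j\|_2-1)^2\le2\Delta$. Since $d_j\le2x_j+\big|\|g_j\|_2-1\big|$, we obtain $\langle d^2\rangle\le364\Delta$.

The identity $2(1-\mu)=1-Q+\langle(Y-1)^2\rangle$ and (7) now give $\mathbb E(1-\mu)\le183\Delta$. The claim follows from Lemma 1(iii) and Jensen's inequality. ∎

### C. Stability of the Original Objective

**Theorem 1:** In the setup of Section II, let Assumption A$(\tau,\varepsilon)$ hold with $0\le\varepsilon\le\tau_1^2/2000$. Let $J(W)\ge J(H^\dagger)$, as is the case for every global maximizer of $J$. Then
$$\mathrm{err}_k(G)\le500\,\varepsilon\max\Big\{\frac pk,\ \frac1\tau\sqrt{\frac pk}\Big\},\qquad k=1,\dots,p,\tag{9}$$
and one pair $(\alpha,P)$ achieves these bounds for all $k$. In particular, the average error is at most $500\varepsilon/\tau_1$, and $\alpha G=P$ when $\varepsilon=0$.

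*Proof:* By (1), (3) and $M(I)\le1$,
$$|\det G|^{1/p}\ge M(G)\ge\|G\|_{(\tau)}/(1+\varepsilon).$$
Take $\alpha=1/\|G\|_{(\tau)}$. Lemma 3(a) applies to $\alpha G$ with $\Delta=2\varepsilon$ and gives $N(\delta)\le500\varepsilon$. To obtain (9), test $N(\delta)$ with the vector that equals $\min\{1,\tau\sqrt{p/k}\}$ at the $k$ largest entries of $\delta$ and is zero elsewhere. ∎

### D. Stability of the Two-Sided Objective

The term $p/k$ in (9) arises because a determinant can trade a large loss on a few sources for a small gain on all the others. The objective $J_\tau$ controls $G^{-1}$ as well as $G$, which prevents this trade.

**Theorem 2:** There are absolute constants $c,C>0$ with the following property. In the setup of Section II, let Assumption A$(\tau,\varepsilon)$ hold with $0\le\varepsilon\le c\tau_1^2$. Let $J_\tau(W)\ge J_\tau(H^\dagger)$, as is the case for every global maximizer of $J_\tau$. Then
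$$\mathrm{err}_k(G)\le C\varepsilon\Big(1+\frac1\tau\sqrt{\frac pk}\Big),\qquad k=1,\dots,p.\tag{10}$$
One pair $(\alpha,P)$ achieves these bounds for all $k$, and it also satisfies $\|\alpha G-P\|_F/\sqrt p\le C\varepsilon/\tau_1$.

At the endpoint $\tau=\sqrt{p-1}$, the theorem reduces to the classical rigidity of near-isometries of $\ell_1$, dual to the finite case of the Amir–Cambern theory [11], [12]. For smaller $\tau$ the set $\mathcal C_\tau$ contains no vertex of $\mathcal B$, so the columns of $G$ cannot be tested one at a time in that way. We use a weighted trace of $GG^{-1}=I$ instead.

*Proof:* **Step 1: normalization.** We have $\rho(G)/M(G)\ge\rho(I)/M(I)\ge(1+\varepsilon)^{-1}$ and $\rho(G)\mathcal C_\tau\subseteq G\mathcal B$. So $F=G^{-1}$ exists and $\|F\|_{(\tau)}\le1/\rho(G)$. With (3), this gives
$$\|G\|_{(\tau)}\|F\|_{(\tau)}\le(1+\varepsilon)^2\le1+3\varepsilon .$$
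Rescale $G$ so that $|\det G|=1$. By (5), both $a=\|G\|_{(\tau)}$ and $b=\|F\|_{(\tau)}$ lie in $[1,1+3\varepsilon]$.

Let $f_i$ be the columns of $F$. Call $(i,j)$ *matched* if, for some sign $s$,
$$\|g_j-se_i\|_2<\tfrac12\quad\text{and}\quad\|f_i-se_j\|_2<\tfrac12 .$$
Distinct matched pairs have distinct first indices and distinct second indices. Choose a signed permutation $P$ with $Pe_j=se_i$ for every matched pair, and replace $(G,F)$ by $(P^TG,FP)$. This preserves $a$ and $b$. The matched pairs are now exactly the pairs $(j,j)$ with $j$ outside some set $\mathcal U$, and they have $s=1$.

Put $d_j=d(g_j)$ and $d_j'=d(f_j)$. For $j\notin\mathcal U$, these are the distances of $g_j$ and $f_j$ to $e_j$.

Let $\zeta=\varepsilon\sqrt p/\tau$ and $\xi_j=u(g_j/a)+u(f_j/b)$. Lemma 3(b), applied to $G/a$ and $F/b$ with $\Delta=6\varepsilon$, gives $\|\xi\|_2\le C\zeta$. Also $u(g_j)+u(f_j)\le2\xi_j+6\varepsilon$. Lemma 2(b) therefore yields
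$$d_j+d_j^2+d_j'+d_j'^2\le210\big(2-\|g_j\|_2^2-\|f_j\|_2^2\big)+C_1(\varepsilon+\xi_j+\xi_j^2).\tag{11}$$

**Step 2: weights.** Put $\theta=1/840$, $C_2=\max\{3,4C_1\}$ and $t=C_2\varepsilon$. Choose $c$ so small that $t\le10^{-5}$. Define
$$\mathcal D=\mathcal U\cup\{j:d_j+d_j'>t\},\qquad
\omega_j=\begin{cases}\theta,&j\in\mathcal U,\\ \min\{\theta,d_j+d_j'\},&j\in\mathcal D\setminus\mathcal U,\\0,&j\notin\mathcal D.\end{cases}$$
Let $r_i$ be row $i$ of $G$, written as a column, with its entries outside $\mathcal D$ set to zero. Put
$$\kappa_j=d_j+d_j^2+d_j'+d_j'^2+\|r_j-f_j\|_2^2,\qquad\Lambda=\sum_j\omega_j\kappa_j .$$
Our goal is $\Lambda\le C\zeta^2$. We first show that
$$|\mathcal U|\le16\sum_{j\in\mathcal U}\kappa_j.\tag{12}$$

The number of $i\in\mathcal U$ with $d_i'\ge1/4$ or $\|r_i-f_i\|_2\ge1/4$ is at most $16\sum_{i\in\mathcal U}(d_i'^2+\|r_i-f_i\|_2^2)$.

For any other $i\in\mathcal U$, there are $j$ and $s$ with $\|f_i-se_j\|_2<1/4$, and then $sG_{ij}>1/2$. Every signed basis vector other than $se_i$ is thus more than $1/2$ away from $g_j$. Since $(i,j)$ is not matched, also $\|g_j-se_i\|_2\ge1/2$. Hence $d_j\ge1/2$ and $j\in\mathcal U$. If $n$ indices $i$ lead to the same $j$, then $d_j^2\ge(n-1)/4$, so $n\le8d_j^2$. Adding the two counts proves (12).

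We have $\omega_j\le\kappa_j$ outside $\mathcal U$, $16\theta\le1$, and $\omega_j\ge t$ on $\mathcal D$. Together with (12), these give
$$t\|\omega\|_1\le\|\omega\|_2^2\le\Lambda.\tag{13}$$

**Step 3: the weighted trace.** Put
$$\Gamma=\sum_{j\notin\mathcal D}\sum_i\omega_iG_{ij}F_{ji}.$$
Since $GF=I$, we have $\sum_i\omega_ir_i^Tf_i=\sum_i\omega_i-\Gamma$. For each $j\in\mathcal D$,
$$\sum_i\omega_iG_{ij}^2\le\omega_j\|g_j\|_2^2+\theta\omega_j^2 .$$
This is immediate when $\omega_j=\theta$. Otherwise $j\notin\mathcal U$, and it follows from $\sum_{i\ne j}G_{ij}^2\le d_j^2\le\omega_j^2$.

Summing over $j\in\mathcal D$ and using (13) gives $\sum_i\omega_i\|r_i\|_2^2\le\sum_j\omega_j\|g_j\|_2^2+\theta\Lambda$. Expanding $\|r_j-f_j\|_2^2$, we obtain
$$\sum_j\omega_j\big(2-\|g_j\|_2^2-\|f_j\|_2^2+\|r_j-f_j\|_2^2\big)\le\theta\Lambda+2\Gamma.\tag{14}$$

**Step 4: the cross term.** For $j\notin\mathcal D$ we have $\sum_{i\in\mathcal D}G_{ij}^2\le d_j^2\le t^2$. Let $x$ be the random vector with entries $x_i=\omega_i\sigma_i$. Cauchy–Schwarz and (4) give
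$$\Gamma\le t\sum_{j\notin\mathcal D}\Big(\sum_i\omega_i^2F_{ji}^2\Big)^{1/2}\le\sqrt2\,t\sum_{j\notin\mathcal D}\mathbb E|(Fx)_j| .$$
The vector $x$ lies in $(\|\omega\|_1+\sqrt p\,\|\omega\|_2/\tau)\,\mathcal C_\tau$, which bounds $\|Fx\|_1$. For $j\in\mathcal D$, we have $\mathbb E|(Fx)_j|\ge|\mathbb E[\sigma_j(Fx)_j]|=\omega_j|F_{jj}|$. Subtracting these terms,
$$\Gamma\le\sqrt2\,t\Big(\frac{b\sqrt p}\tau\|\omega\|_2+\sum_j\omega_j(b-|F_{jj}|)\Big).$$
On $\mathcal D\setminus\mathcal U$ we have $b-|F_{jj}|\le3\varepsilon+d_j'\le2\kappa_j$. On $\mathcal U$ we use $b\le2$ and (12). The last sum is thus at most $32\Lambda$, and (13) gives
$$\Gamma\le3C_2\zeta\sqrt\Lambda+46\,t\Lambda.\tag{15}$$

**Step 5: conclusion.** Add $\|r_j-f_j\|_2^2$ to the left side of (11), and $210$ times this quantity to the right side. Multiply by $\omega_j$, sum over $j$, and apply (13)–(15):
$$\begin{aligned}\Lambda&\le210\,\theta\Lambda+420\,\Gamma+C_1\big(\varepsilon\|\omega\|_1+\|\xi\|_2\sqrt\Lambda+\|\xi\|_2^2\big)\\
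&\le\Big(\frac14+19320\,t+\frac{C_1}{C_2}\Big)\Lambda+C\big(\zeta\sqrt\Lambda+\zeta^2\big).\end{aligned}$$
The coefficient of $\Lambda$ on the right is at most $3/4$. Hence $\Lambda\le C\zeta^2$.

Finally, let $\delta_j=\|g_j-e_j\|_2$. Then $\delta_j=d_j$ outside $\mathcal U$, and $\delta_j\le d_j+2$ on $\mathcal U$. On $\mathcal D$ we have $\theta d_j^2\le\omega_j\kappa_j$, because either $\omega_j=\theta$ or $\omega_j\ge d_j$. With (12), this gives
$$\sum_{j\in\mathcal D}\delta_j^2\le130\Lambda/\theta\le C\zeta^2,\qquad\delta_j\le t\quad(j\notin\mathcal D).$$
So any $k$ errors have mean at most $t+C\zeta/\sqrt k$, and $\|\delta\|_2\le t\sqrt p+C\zeta$. These are the two claims. ∎

### E. Optimality of the Bounds

**Theorem 3:** Let $p\ge2$, $0<\tau\le\sqrt{p-1}$, $\varepsilon>0$ and $1\le k\le p$.

(a) There is a sample set satisfying A$(\tau,\varepsilon)$ for which every global maximizer of $J$ has
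$$\mathrm{err}_k(G)\ge\tfrac13\min\{1,\varepsilon p/k\}.$$

(b) For every rule that maps the mixtures to a separator, even one that knows $\tau$ and $\varepsilon$, there is a model satisfying A$(\tau,\varepsilon)$ on which
$$\mathrm{err}_k(G)\ge c'\min\Big\{1,\ \varepsilon\Big(1+\frac1\tau\sqrt{\frac pk}\Big)\Big\}.$$
If $\varepsilon\ge\tau_1^2/2$, the right side can be replaced by $1/7$.

*Proof:* Put $m=\max\{1,\lfloor k/2\rfloor\}$. The mean of the $k$ largest errors is at least $2/3$ of the mean of $\delta_1,\dots,\delta_{2m}$. For $0<\varphi\le\pi/4$, let $R_\varphi$ be the planar rotation through $\varphi$.

(a) Choose $\varphi$ with $\sin2\varphi=\min\{1,\varepsilon p/m\}$. Let $G_0$ be $1+\varepsilon$ times the block diagonal matrix with $m$ blocks $R_\varphi/(\cos\varphi+\sin\varphi)$ followed by $I_{p-2m}$. Let $\mathcal S$ be the vertex set of $K=\mathcal B\cap G_0^{-1}\mathcal B$. Every column of $G_0$ has $\ell_1$-norm $1+\varepsilon$. Hence $(1+\varepsilon)^{-1}\mathcal B\subseteq K$, and A$(\tau,\varepsilon)$ holds.

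For every sign vector $\sigma$,
$$\|G_0^{-T}\sigma\|_2^2=\frac{p+2m\sin2\varphi}{(1+\varepsilon)^2}<p .$$
By Cauchy–Schwarz, $G_0^{-1}\mathcal C_{\tau'}\subseteq\mathcal B$ for some $\tau'>0$, so $\mathcal C_{\tau'}\subseteq G_0K\subseteq\mathcal B$. The same mixtures therefore arise from the mixing matrix $HG_0^{-1}$ and the samples $G_0\mathcal S$, which satisfy A$(\tau',0)$.

By Theorem 1, every global maximizer has $G$ proportional to $PG_0$ for a signed permutation $P$. Each of its first $2m$ columns makes an angle of at least $\varphi$ with every coordinate axis. These columns have error at least $\sin\varphi\ge\frac12\sin2\varphi$, whatever the scale and permutation. Since $m\le k$, part (a) follows.

(b) Let $R$ be block diagonal with $m$ blocks $R_\varphi$ followed by $I_{p-2m}$, and put $\beta=2m/p$. We claim that
$$\|R\|_{(\tau)},\ \|R^T\|_{(\tau)}\le1+\min\{\varphi,\ \tau\varphi\sqrt\beta,\ \tau_1^2/2\}.\tag{16}$$
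For $x\in\mathcal C_\tau$, we have $\|Rx\|_1\le\cos\varphi+\sin\varphi\le\sqrt2$ and $\|Rx\|_1\le\sqrt{1+\tau^2}$. These give the first and third bounds.

For the second, fix $\sigma$ and let $Y=|R^T\sigma|$ entrywise. Then $\langle Y^2\rangle=1$ and $\langle Y\rangle=1-\beta(1-\cos\varphi)$. The standard deviation $\gamma$ of the entries of $Y$ is therefore at most $\varphi\sqrt\beta$. If $\gamma>\tau$, the third bound already implies the second. Otherwise, put $w=p|x|$ and $\ell=\langle w\rangle\le1$. Cauchy–Schwarz gives
$$\sigma^TRx\le\langle wY\rangle\le\ell+\gamma\sqrt{1+\tau^2-\ell^2}\le\ell+\gamma\tau+\frac\gamma\tau(1-\ell)\le1+\gamma\tau .$$
The same argument applies to $R^T$, which proves (16).

Take $\varphi=\min\{\pi/4,\ \varepsilon\max\{1,1/(\tau\sqrt\beta)\}\}$, or $\varphi=\pi/4$ if $\varepsilon\ge\tau_1^2/2$. Let $\mathcal S$ be the vertex set of $\mathcal B\cap R^T\mathcal B$. By (16), both models $(H,\mathcal S)$ and $(HR^T,R\mathcal S)$ satisfy A$(\tau,\varepsilon)$. They give the same mixtures, and hence the same $W$. Their overall mappings are $G$ and $GR^T$.

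Let $\delta$ and $\delta'$ be their errors for arbitrary pairs $(\alpha,P)$ and $(\alpha',P')$. If $j$ and $j^*$ are the two indices of a rotation block, then
$$\|\alpha g_j-Pe_j\|_2=\delta_j,\qquad\|\alpha'g_j-P'Re_j\|_2\le\delta_j'+\delta_{j^*}' .$$
The unit vectors $Pe_j$ and $P'Re_j$ span lines at an angle of at least $\varphi$. The sine of the angle between lines is a metric, so
$$\sin\varphi\le\delta_j+\delta_j'+\delta_{j^*}'.$$
This also holds if $g_j=0$, since then $\delta_j=1$. Averaging over $j\le2m$ and taking infima gives $\mathrm{err}_k(G)+2\,\mathrm{err}_k(GR^T)\ge\frac23\sin\varphi$. One of the two models thus has error at least $\frac29\sin\varphi$. Since $\beta\le2k/p$, both claims follow. ∎

Parts (a) and (b) together match (9), and part (b) matches (10), once the upper bounds are capped at the trivial value $1$.

The two objectives differ most in the setting of [1]. Take $\tau=\sqrt{p-1}$, $k=1$ and $\varepsilon=1/p$ in part (a). Every maximizer of $J$ then outputs the sum and the difference of two sources. On the same data, Theorem 2 shows that every maximizer of $J_\tau$ recovers every source with error $O(1/p)$ as $p\to\infty$.

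## IV. Extensions

### A. Noisy Mixtures

Let $q=p$ and $y(n)=Hs(n)+\nu(n)$. Suppose that the clean sources satisfy A$(\tau,0)$ and that $H^{-1}\nu(n)\in\eta\,\mathcal C_\tau$ for all $n$, where $\eta\le1/3$. The latter holds whenever $\|\nu(n)\|_2\le\eta\,\sigma_{\min}(H)/\sqrt p$, where $\sigma_{\min}$ is the smallest singular value.

Let $\tilde K$ be the symmetric hull of the vectors $s(n)+H^{-1}\nu(n)$. Since $\mathcal C_\tau\subseteq K$, comparing support functions gives
$$(1-\eta)K\subseteq\tilde K\subseteq(1+\eta)K .$$
After division by $1+\eta$, these vectors satisfy A$(\tau,3\eta)$. Treating them as the sources, Theorems 1 and 2 apply to the noisy data with $\varepsilon=3\eta$, provided this value is in their range.

The lower bounds also hold in this noise model. Let $K$ satisfy A$(\tau,\varepsilon)$ with $\varepsilon>0$, and choose a polytope between $\mathcal C_\tau$ and $\mathcal B\cap(1+\varepsilon)\mathcal C_\tau$. Its vertices $v$ satisfy A$(\tau,0)$. Each point $v/(1+\varepsilon)^2$ lies in $K$ and differs from $v$ by an element of $2\varepsilon\mathcal C_\tau$. Appending these points to the examples of Theorem 3, for both models in part (b), leaves the hulls unchanged and gives noisy models with $\eta=2\varepsilon$.

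### B. Complex Signals

The complex objective $J_c$ of [1] is (1) in dimension $2p$, restricted to the real representations of complex matrices. This family contains the true separator. Theorems 1 and 2 require only an objective value at least that of the true separator. They therefore cover the restricted maximizers whenever the stacked real and imaginary parts of the sources satisfy their hypotheses in dimension $2p$.

## V. Conclusion

This article extended the exact separation theorem of SBCA to approximately scattered sources with defect $\varepsilon\le c\min\{1,\tau^2\}$. In this range the original objective has the optimal average error, independent of the dimension, but it can lose individual sources at $\varepsilon=1/p$. Given $\tau$, the two-sided objective attains the optimal order of error for every $k$ simultaneously. We have not optimized the constants or addressed the efficient maximization of either objective.
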